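\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\def\poly{\operatorname{poly}}
\def\opt{{\sf OPT}}
\def\GVP{{\sf GVP}}

\title{Gap-ETH-Tight Approximation Schemes for Graph Pricing\\ on Planar and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices the vertices of a graph. Every edge is a consumer, who pays for its two endpoints if their total price is within her budget. Maximizing the seller's revenue is the {\em graph vertex pricing} problem (\GVP). For instances with $m$ consumers, Chalermsook, Kintali, Lipton and Nanongkai showed how to collect a $1-\epsilon$ fraction of the optimum in time $m^{O(1/\epsilon)}$ on graphs excluding a fixed minor, and in time $(m/\epsilon)^{O(k)}$ on graphs of treewidth $k$.

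Let $\mu$ be the largest number of consumers who want the same pair. On graphs excluding a fixed minor we give a deterministic scheme with running time $(2+\log\mu)^{O(1/\epsilon)}$, omitting polynomial factors here and below. This is $2^{O(1/\epsilon)}$ for simple graphs and at most $(1/\epsilon)^{O(1/\epsilon)}$ for all multigraphs. Assuming Gap-ETH, all three bounds are optimal up to the constant in the exponent, already on planar graphs.

For treewidth $k$ we obtain time $(\log(2k\mu)/\epsilon)^{O(k)}$. Under Gap-ETH, the exponent cannot be made $o(k)$ for multigraphs. Finally, we show that exact \GVP\ is solvable in polynomial time on simple trees, but is {\sf NP}-hard on paths with parallel edges.
\end{abstract}

\section{Introduction}

A seller has $n$ products, each in unlimited supply, and faces $m$ consumers. The products are the vertices of a graph $G=(V,E)$, and each consumer is an edge $e$ with a budget $B_e$. Parallel edges are allowed, since several consumers may want the same pair. The seller looks for prices $p:V\to\mathbb R_{\ge0}$ maximizing the revenue
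\[
\sum_{e=uv\in E:\ p(u)+p(v)\le B_e}\bigl(p(u)+p(v)\bigr).
\]
We write $\opt$ for the maximum, and call a pricing {\em $\epsilon$-optimal} if its revenue is at least $(1-\epsilon)\opt$.

This is the {\em graph vertex pricing} problem (\GVP) of Guruswami et al.~\cite{GHK05}, who proved it {\sf APX}-hard. Balcan and Blum~\cite{BB07} gave a $4$-approximation. Building on Khandekar et al.~\cite{KKMS09}, Lee~\cite{Lee15} showed that any better constant is Unique-Games-hard.

Chalermsook, Kintali, Lipton and Nanongkai~\cite{CKLN12} studied restricted classes of graphs. They round the instance so that each product has $O(m/\epsilon)$ candidate prices and apply dynamic programming. This gives an {\sf FPTAS} with running time $(m/\epsilon)^{O(k)}$ for treewidth $k$. With Baker's technique~\cite{Bak94,DHK05}, it gives a {\sf PTAS} with running time $m^{O(1/\epsilon)}$ on graphs excluding a fixed minor. They also proved strong {\sf NP}-hardness on planar multigraphs, and expected the problem to be {\sf NP}-hard on trees.

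We are not aware of a later paper improving these running times, but one improvement is immediate. The standard rounding of prices to powers of $1+\epsilon$ (see~\cite{HK05,Lee15}) leaves $O(\epsilon^{-1}\log(m/\epsilon))$ candidates. The two running times then become
\begin{equation}\label{eq:baseline}
(\epsilon^{-1}\log m)^{O(k)}\poly\qquad\text{and}\qquad(\epsilon^{-1}\log m)^{O(1/\epsilon)}\poly,
\end{equation}
where $\poly$ denotes a polynomial in the input length, of degree independent of all parameters. We take~\eqref{eq:baseline} as the bounds to beat.

\subsection{Our Results}

The {\em multiplicity} $\mu$ of an instance is the largest number of edges joining one pair of vertices. Simple graphs have $\mu=1$.

\paragraph{Bounded treewidth graphs:} We show that $O(\log(2k\mu)/\epsilon)$ candidate prices per product suffice, however large the graph is. This gives running time $(\log(2k\mu)/\epsilon)^{O(k)}\poly$ (Theorem~\ref{thm:tw}). Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal for multigraphs up to a constant factor.

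\paragraph{Minor-free graphs:} Our main result is a deterministic scheme for $K_h$-minor-free graphs with running time
\[
(\log(2h\mu))^{O(h^3/\epsilon)}\poly
\]
(Theorem~\ref{thm:main}). Compared with~\eqref{eq:baseline}, the base no longer depends on $\epsilon$ or on the number of consumers. On simple graphs excluding a fixed minor the time is $2^{O(1/\epsilon)}\poly$.

Baker's technique produces bags of $\Theta(1/\epsilon)$ vertices. Storing each of their prices to accuracy $\epsilon$ takes $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ bits in total. We instead give each vertex its own number of bits, chosen together with the tree decomposition, so that a whole bag needs only $O(1/\epsilon)$ bits for fixed $h$. Varying the precision to save a logarithm in the exponent is in the spirit of the Euclidean TSP scheme of Kisfaludi-Bak, Nederlof and W\k{e}grzycki~\cite{KNW21}. Our construction uses separators whose cost is bounded by the Euclidean norm of the vertex costs. Such bounds are due to Djidjev~\cite{Dji00} for planar graphs and to Marx, Pilipczuk and W\k{e}grzycki~\cite{MPW26} for minor-free graphs. The latter authors also use the logarithm of the number of states of a vertex as its cost, in an exact algorithm. In our setting the numbers of states are not given, and the main task is to choose them.

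\paragraph{Lower bounds:} Assuming Gap-ETH, planar graphs of multiplicity at most $\mu$ require time $(2+\log\mu)^{\Omega(1/\epsilon)}$. This holds for every fixed $\mu\ge1$, with an absolute constant in the exponent. Planar multigraphs of unrestricted multiplicity require time $(1/\epsilon)^{\Omega(1/\epsilon)}$ (Theorem~\ref{thm:hard}). So, under Gap-ETH and for each fixed $h\ge5$, our scheme has the right dependence on both $\epsilon$ and $\mu$, and parallel edges make the problem strictly harder.

\paragraph{Trees:} The answer to the question of~\cite{CKLN12} about trees also depends on parallel edges. The problem is solvable exactly in polynomial time on simple forests, and is {\sf NP}-hard on paths with parallel edges (Theorem~\ref{thm:trees}).

\paragraph{Organization:} Section~\ref{sec:prelim} constructs the candidate prices, and Section~\ref{sec:tw} applies them to bounded treewidth. Section~\ref{sec:minor} contains the lower bounds and the main algorithm. Section~\ref{sec:trees} treats trees.

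\section{Preliminaries}\label{sec:prelim}

Budgets are positive rationals, $G$ has no isolated vertices, and a rational $\epsilon\in(0,1/2]$ is part of the input. Consumers are listed one by one. Minors, treewidth and degeneracy refer to the underlying simple graph. We write $\log$ for $\log_2$, $f(S)$ for $\sum_{v\in S}f(v)$, and $N(S)$ for the set of vertices outside $S$ with a neighbor in $S$. Since $(\ln z)^a\le a!\,z$ for $z\ge1$, every integer $a\ge1$ satisfies
\begin{equation}\label{eq:logpower}
(\log 2\mu)^a\le(2a)^a\cdot2m .
\end{equation}

\paragraph{Candidate prices:} For a vertex $v$ let
\[
\rho(v)=\max_{x\ge0}\ x\cdot|\{e\ni v:B_e\ge x\}|,\qquad \beta(v)=\sum_{e\ni v}B_e .
\]
Let $d$ be the degeneracy of $G$, and put $\lambda=\lceil1+\ln(d\mu)\rceil$.

\begin{lemma}\label{lem:mass}
$\rho(V)\le4\,\opt$ and $\beta(V)\le8\lambda\,\opt$.
\end{lemma}
\begin{proof}
The first bound is the argument of Balcan and Blum~\cite{BB07}. Let $x_v$ attain $\rho(v)$, and price each $v$ independently at $x_v$ or at $0$, with equal probability. Consider an edge $e=uv$ with $B_e\ge x_v$. With probability $1/4$ we have $p(v)=x_v$ and $p(u)=0$, and then $e$ pays $x_v$ for $v$. So the expected revenue is at least $\rho(V)/4$.

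For the second bound, orient the edges so that all out-degrees are at most $d\mu$. The $j$-th largest budget on an edge leaving $v$ is at most $\rho(v)/j$. These budgets therefore sum to at most $\lambda\rho(v)$, and $\beta(V)=2\sum_eB_e\le2\lambda\rho(V)$.
\end{proof}

The function $F_v(x)=\sum_{e\ni v}\min\{x,B_e\}$ is an increasing piecewise linear bijection from $[0,\max_{e\ni v}B_e]$ to $[0,\beta(v)]$, and is constant beyond that interval. For an integer $q\ge1$ define the list
\[
D_v(q)=\{F_v^{-1}(j\beta(v)/q):j=0,\dots,q-1\}.
\]
Each of its $q$ elements can be computed in time polynomial in the input length and $\log q$.

\begin{lemma}\label{lem:round}
For any positive integers $q(v)$, some pricing with $p(v)\in D_v(q(v))$ for all $v$ has revenue at least $\opt-\sum_v\min\{\rho(v),\beta(v)/q(v)\}$.
\end{lemma}
\begin{proof}
Take an optimal pricing $p^*$ and round each price down to its list, which contains $0$. Call the result $p$. Every consumer who bought under $p^*$ still buys. Suppose $j_v$ of these consumers want $v$. The revenue drops by at most $\sum_vj_v(p^*(v)-p(v))$. Each of the $j_v$ consumers has budget at least $p^*(v)$. Hence the term for $v$ is at most $j_vp^*(v)\le\rho(v)$, and is also at most $F_v(p^*(v))-F_v(p(v))\le\beta(v)/q(v)$.
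\end{proof}

\paragraph{Tree decompositions:} A tree decomposition of $G$ is a tree whose nodes carry vertex sets, called {\em bags}. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one. The following is the dynamic program of~\cite{CKLN12}, with a separate list for each vertex.

\begin{lemma}\label{lem:dp}
Suppose we are given lists of prices $D_v$, with entries of polynomial bit length, and a tree decomposition of polynomial size in which every bag $X$ has $\prod_{v\in X}|D_v|\le M$. Then a best pricing with $p(v)\in D_v$ for all $v$ can be found in time $M\poly$.
\end{lemma}
\begin{proof}
Root the tree and assign each edge to one bag containing it. For each node and each pricing of its bag, compute the best revenue from the edges assigned to its subtree. This equals the revenue of the node's own edges plus, for each child, the best entry that agrees on the shared vertices. These best entries are tabulated in one pass over the child's table.
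\end{proof}

Bags may be arbitrarily large in this lemma. Only the product of the list sizes matters.

\section{A faster {\sf FPTAS} on bounded treewidth graphs}\label{sec:tw}

\begin{theorem}\label{thm:tw}
Given a tree decomposition of width $k$, an $\epsilon$-optimal pricing can be found in time $O(\log(2k\mu)/\epsilon)^{k+1}\poly$. If no decomposition is given, graphs of treewidth $k$ can be handled in time $(\log(2k\mu)/\epsilon)^{O(k)}\poly$.
\end{theorem}
\begin{proof}
We have $d\le k$, so $\lambda=O(\log(2k\mu))$. Take $q(v)=\lceil8\lambda/\epsilon\rceil$ for all $v$. By Lemmas~\ref{lem:mass} and~\ref{lem:round}, the lists contain an $\epsilon$-optimal pricing, and Lemma~\ref{lem:dp} finds one. For the second statement, compute a decomposition of width at most $2k+1$ in time $2^{O(k)}n$~\cite{Kor21}.
\end{proof}

By~\eqref{eq:logpower}, the time is at most $(k/\epsilon)^{O(k)}\poly$ for every multiplicity. This consequence also follows from~\eqref{eq:baseline}. We show next that under Gap-ETH it is optimal for multigraphs, up to the constant in the exponent.

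\section{Planar and Minor-Free Graphs}\label{sec:minor}

We first prove lower bounds for planar graphs. We then give an algorithm that meets them on graphs excluding any fixed minor.

\subsection{Hardness}

We use Gap-ETH~\cite{Din16,MR17} in its bounded-occurrence form, which follows from the usual form by expander replacement~\cite{PY91}. It asserts that there are constants $\eta,\gamma>0$ and $\Delta$ for which the following task cannot be done in time $O(2^{\eta t})$. The input is a 3-CNF formula with $t$ clauses, in which each variable occurs in at most $\Delta$ clauses. One must distinguish satisfiable formulas from {\em far} ones, in which every assignment falsifies at least $\gamma t$ clauses.

\begin{theorem}\label{thm:hard}
Assume Gap-ETH. There is an absolute constant $c>0$ such that no algorithm computes $\epsilon$-optimal pricings within any of the following bounds.
\begin{enumerate}
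\item[(a)] Time $(2+\log\mu)^{c/\epsilon}\poly$ on planar graphs of multiplicity at most $\mu$, where $\mu\ge1$ is any fixed integer.
\item[(b)] Time $(1/\epsilon)^{c/\epsilon}\poly$ on planar multigraphs.
\item[(c)] Time $(k/\epsilon)^{ck}\poly$, or time $(\log(2k\mu)/\epsilon)^{ck}\poly$, on planar multigraphs of treewidth at most $k$, where $k$ is part of the input.
\end{enumerate}
\end{theorem}

It is convenient to allow {\em singleton} consumers, who want only one product. A {\em group} is a set of consumers who all want the same products. Its revenue at total price $x$ is $x$ times the number of its budgets that are at least $x$. The next lemma removes singletons.

\begin{lemma}\label{lem:single}
Consider a group of singletons at $v$, with positive integer budgets and maximum revenue $K$. Add a new vertex $a$, and let these consumers want $\{v,a\}$ instead. Attach $K$ triangles $a,y,y'$ to $a$, each with its own new vertices $y,y'$, and with budgets $B_{ay}=B_{ay'}=1$ and $B_{yy'}=2$. Then the optimum increases by exactly $4K$.
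\end{lemma}
\begin{proof}
With $p(a)=0$ and all $p(y)=p(y')=1$, the revenue is the old revenue plus $4K$. It suffices to show that switching to these prices never hurts. Suppose $p(a)=x$. A triangle earns at most $3$ if one of its consumers does not buy, and at most $1+1+2(1-x)$ otherwise. So the switch gains at least $K\min\{x,1\}$ on the triangles.

On $\{v,a\}$ the switch loses at most $xj$, where $j$ is the previous number of buyers. We have $xj\le(p(v)+x)j\le K$. We also have $j\le K$, because the whole group buys at total price $1$. So the loss is at most $K\min\{x,1\}$.
\end{proof}

This operation preserves planarity, and it preserves treewidth at most $k$ when $k\ge2$.

\paragraph{Simple graphs:} As in~\cite{GHK05,CKLN12}, we reduce from vertex cover, here in the form of independent set. We need the optimum to stay linear in the size of the graph.

\begin{lemma}\label{lem:simple}
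From a formula as above one can compute, in polynomial time, a simple planar instance and a number $Y$ such that $\opt=Y$ if the formula is satisfiable, and $\opt\le(1-\Omega(1/t))Y$ if it is far.
\end{lemma}
\begin{proof}
Create a vertex for each occurrence of a literal. Join two occurrences if they are in the same clause or contradict each other. This graph has $O(t)$ edges, and its independence number is $t-\nu$, where $\nu$ is the least number of falsified clauses. Draw it with $O(t^2)$ crossings. Replace each crossing by the constant-size planar gadget of Garey, Johnson and Stockmeyer~\cite{GJS76}, which increases the vertex cover number by exactly $13$. After discarding isolated vertices we have a simple planar graph $H$ of size $O(t^2)$. Its independence number $\alpha(H)$ is a known number minus $\nu$.

Give each edge of $H$ budget $3$. At a vertex $v$ of degree $d_v$, place $2d_v-1$ singletons of budget $1$ and $d_v$ singletons of budget $2$. The {\em income} of $v$ is $p(v)$ times the number of buyers who want $v$. It is at most
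\begin{itemize}
\item $4d_v-1$ if $p(v)\le1$;
\item $3d_v\le4d_v-1$ if $1<p(v)\le3/2$ or $p(v)>2$;
\item $4d_v$ if $3/2<p(v)\le2$, and $4d_v-2$ if in addition some neighbor has price above $3/2$.
\end{itemize}
So the vertices with income above $4d_v-1$ are independent, and each exceeds this value by at most $1$. Pricing a maximum independent set at $2$ and all other vertices at $1$ attains the resulting bound. Thus the optimum is $\sum_v(4d_v-1)+\alpha(H)$.

Now apply Lemma~\ref{lem:single} to each singleton separately. The resulting graph is simple and planar, and $\opt=Y-\nu$ for a known $Y=O(t^2)$.
\end{proof}

\paragraph{Multigraphs:} Parallel edges let many different prices earn the same revenue, so that one price can carry many bits. Encoding labels by geometrically spaced budgets comes from~\cite{KKMS09,Lee15}, and the grid below follows Marx's tiling problems~\cite{Mar07}. What we need in addition is a planar equality test for labels, in which a violation costs a constant fraction of the test's revenue however many labels there are.

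\begin{lemma}\label{lem:multi}
There is a constant $C$ with the following property. Given a formula as above and an integer $1\le A\le t$, put $N=\lceil3t/A\rceil$. In time $2^{O(36^A)}t^{O(1)}$ one can compute a number $Y$ and a planar instance of treewidth at most $N$ and multiplicity at most $2^{C\cdot36^A}$. If the formula is satisfiable then $\opt=Y$, and if it is far then $\opt\le(1-\Omega(1/N))Y$. The hidden constants do not depend on $A$.
\end{lemma}
\begin{proof}
{\em A grid of labels.} Split the variables into $N$ blocks and the clauses into $N$ blocks, each of size at most $A$ and possibly empty. A {\em label} for cell $(i,j)$ of the $N\times N$ grid has two parts: an assignment to variable block $i$, and a choice of one literal from each clause of block $j$. Every chosen literal whose variable is in block $i$ must be true. A cell has at most $L=6^A$ labels. If some cell has none, the formula is unsatisfiable, and we output $Y=2$ and one consumer of budget $1$. Otherwise number the labels of each cell $v$ as $1,\dots,L_v$.

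A grid edge within a row is {\em violated} if its two labels have different assignments. A grid edge within a column is violated if they have different choices of literals. Let $\nu$ be the least number of violated edges over all labelings. A satisfiable formula has $\nu=0$.

Conversely, take a labeling with $\nu$ violations. At most $\nu$ rows and columns in total contain a violated edge; call them broken. Each unbroken row gives an assignment to its block. These assignments satisfy every clause whose column is unbroken and whose variables all lie in unbroken rows. At most $\nu A\Delta$ clauses remain. Since $N\le4t/A$, a far formula has $\nu\ge\gamma N/(4\Delta)$.

For a grid edge $e$, encode the part of a label that $e$ compares injectively as a vector in $\mathbb F_2^{2A}$. Let $\kappa_{e,v}(s)$ be this vector for label $s$ of an end $v$ of $e$.

\medskip\noindent{\em The instance.} Suppose $0=a_0<a_1<\dots<a_\ell$, and the numbers $n_s=r_s/a_s$, for $1\le s\le\ell$, are non-increasing positive integers. Take $n_s-n_{s+1}$ consumers of budget $a_s$, where $n_{\ell+1}=0$. This group has $n_1$ consumers. Its revenue is $r_sx/a_s$ for $x\in(a_{s-1},a_s]$, and is $0$ for $x>a_\ell$. We say that it has {\em peak $r_s$ at $a_s$}.

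Let $\Lambda=4^{L+1}\prod_{s=1}^L(4^s+1)$, and let $Q=2^{2A+1}$ be the number of affine functions $\varphi:\mathbb F_2^{2A}\to\mathbb F_2$. We read their values as the integers $0$ and $1$. The products are the cells, together with a {\em test vertex} $z_{e,\varphi}$ for each grid edge $e$ and each $\varphi$. There are three kinds of groups.
\begin{itemize}
\item Each cell $v$ has a group of singletons with peak $16Q\Lambda$ at each of $4,4^2,\dots,4^{L_v}$.
\item Each test vertex has a group of singletons with peak $8\Lambda$ at $1$ and peak $11\Lambda$ at $4^{L+1}$.
\item For each test vertex $z_{e,\varphi}$ and each end $v$ of $e$, a {\em link} group wants $\{v,z_{e,\varphi}\}$. It has peak $(1+\varphi(\kappa_{e,v}(s)))\Lambda$ at $4^s+1$, for $s=1,\dots,L_v$.
\end{itemize}
In each case the ratios $n_s$ are integers by the choice of $\Lambda$, and are non-increasing. For links this uses $4^{s+1}+1\ge2(4^s+1)$.

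\medskip\noindent{\em The optimum.} Call a price {\em allowed} for a vertex if its singletons have a peak there. We claim that some optimal pricing uses only allowed prices. Given any pricing, simultaneously raise every price to the least allowed price that is at least as large. If there is none, lower it to the largest allowed price. Call a vertex {\em close} if its old price was in $(a/2,a]$ for an allowed price $a$.

The singletons of a close vertex lose nothing. Consider a link between a close cell $v$ and a close test vertex $z$. If $z$ moves to $4^{L+1}$, its old price exceeded $4^L+1$, so the link earned nothing before. If $z$ moves to $1$ and $v$ moves to $4^s$, the old total price was in $(4^{s-1}+1,4^s+1]$, so the link's revenue does not decrease.

Every other link loses at most $2\Lambda$, which we charge to an end that is not close. The singletons at such an end gain at least half of their smallest peak. For a cell this gain is $8Q\Lambda$, and the cell has at most $4Q$ links. For a test vertex it is $4\Lambda$, and there are two links. The gains cover the charges, which proves the claim.

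An allowed price $4^s$ of a cell represents the label $s$. Fix such prices for all cells, and let $\kappa,\kappa'$ be the two vectors compared by a grid edge $e$. The singletons and links of $z_{e,\varphi}$ earn $(10+\varphi(\kappa)+\varphi(\kappa'))\Lambda$ at price $1$, and $11\Lambda$ at price $4^{L+1}$. The better of the two is $(11+\varphi(\kappa)\varphi(\kappa'))\Lambda$. The sum $\sum_\varphi\varphi(\kappa)\varphi(\kappa')$ equals $Q/2$ if $\kappa=\kappa'$, and $Q/4$ otherwise. The grid has $2N(N-1)$ edges, so the optimum is
\[
Q\Lambda\bigl(16N^2+23N(N-1)-\nu/4\bigr).
\]

Finally, apply Lemma~\ref{lem:single} to each group of singletons. This adds a known amount $O(Q\Lambda N^2)$, so $\opt=Y-Q\Lambda\nu/4$ for a known $Y=O(Q\Lambda N^2)$. The claimed gap follows. There are $O(Q\Lambda N^2)$ consumers, and the multiplicity is at most $16Q\Lambda=2^{O(L^2)}$. Apart from the attachments of Lemma~\ref{lem:single}, the underlying graph is the grid with each edge replaced by $Q$ paths of length two. It is therefore planar and has treewidth at most $N$.
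\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The revenue of an $\epsilon$-optimal pricing distinguishes satisfiable formulas from far ones, for a suitable $\epsilon=\Theta(1/t)$ in Lemma~\ref{lem:simple} and $\epsilon=\Theta(A/t)$ in Lemma~\ref{lem:multi}. We show that each of the supposed algorithms does this in time $2^{O(ct)+o(t)}$, which contradicts Gap-ETH when $c$ is small.

For (a), if $\log\mu<36C$ use Lemma~\ref{lem:simple}. Otherwise use Lemma~\ref{lem:multi} with the largest $A$ such that $C\cdot36^A\le\log\mu$. Then $\log(2+\log\mu)=O(A)$, so $(2+\log\mu)^{c/\epsilon}=2^{O(ct)}$. As $\mu$ is fixed, the instance has polynomial size.

For (b) and (c), use Lemma~\ref{lem:multi} with $A=\lfloor(\log t)/12\rfloor$ and $k=N$. Since $36^A\le\sqrt t$, the instance has size $2^{O(\sqrt t)}$ and $\log\mu=O(\sqrt t)$. Both $k$ and $1/\epsilon$ are $O(t/\log t)$. So each bound has base $t^{O(1)}$ and exponent $O(ct/\log t)$.
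\end{proof}

\subsection{Algorithm}

\begin{theorem}\label{thm:main}
Given $h$, $\epsilon$ and a $K_h$-minor-free instance of multiplicity $\mu$, an $\epsilon$-optimal pricing can be computed deterministically in time $(\log(2h\mu))^{O(h^3/\epsilon)}\poly$.
\end{theorem}

Together with~\eqref{eq:logpower} and Theorem~\ref{thm:hard}, this gives the following. It applies in particular to graphs of bounded genus.

\begin{corollary}
On every fixed proper minor-closed class, an $\epsilon$-optimal pricing can be computed in time $(2+\log\mu)^{O(1/\epsilon)}\poly$. This is $2^{O(1/\epsilon)}\poly$ for simple graphs, and at most $(1/\epsilon)^{O(1/\epsilon)}\poly$ for multigraphs. If Gap-ETH holds and the class contains all planar graphs, each of these bounds is optimal up to the constant in the exponent.
\end{corollary}

The algorithm rests on the next theorem. Think of $b(v)$ as the number of bits spent on the price of $v$, and of $w(v)2^{-b(v)}$ as the resulting error.

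\begin{theorem}\label{thm:bits}
Given $h$, a $K_h$-minor-free graph $G$, positive rational vertex weights $w$, and a rational $\delta\in(0,1]$, one can compute in polynomial time integers $b(v)\ge0$ and a tree decomposition of $G$ such that
\[
\sum_{v\in V}w(v)2^{-b(v)}\le\delta\,w(V)\qquad\text{and}\qquad b(X)=O(h^3/\delta)\ \text{ for every bag }X .
\]
\end{theorem}

We first derive the approximation scheme from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $K_h$-minor-free graph has degeneracy $O(h\sqrt{\log h})$~\cite{Kos84,Tho84}, so $\lambda=O(\log(2h\mu))$. Let $w(v)=\rho(v)+\beta(v)/\lambda$. By Lemma~\ref{lem:mass}, $w(V)\le12\,\opt$. Apply Theorem~\ref{thm:bits} with $\delta=\epsilon/12$. Put $q(v)=1$ if $b(v)=0$, and $q(v)=\lambda2^{b(v)}$ otherwise. In both cases
\[
\min\{\rho(v),\beta(v)/q(v)\}\le w(v)2^{-b(v)}\qquad\text{and}\qquad q(v)\le(2\lambda)^{b(v)}.
\]
By the first inequality and Lemma~\ref{lem:round}, the lists $D_v(q(v))$ contain an $\epsilon$-optimal pricing. By the second, Lemma~\ref{lem:dp} applies with $M=(2\lambda)^{O(h^3/\epsilon)}$.
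\end{proof}

It remains to prove Theorem~\ref{thm:bits}. We need a separator lemma with vertex costs. Its existence statement, with a constant depending on $h$ in place of $h^{3/2}$, follows from~\cite[Theorem 1.2]{MPW26}. We want an explicit constant and polynomial time for costs written in binary, so we include a proof. It is the argument of Alon, Seymour and Thomas~\cite{AST90}, with costs used as lengths.

\begin{lemma}\label{lem:sep}
Let $G$ be $K_h$-minor-free, and let $x,\pi:V\to\mathbb Q_{\ge0}$. In polynomial time one can find a set $S$ with $x(S)\le h^{3/2}\|x\|_2$ such that every component $U$ of $G-S$ has $\pi(U)\le\pi(V)/2$.
\end{lemma}
\begin{proof}
Let $r=\sqrt h\,\|x\|_2$. If $r=0$, return $V$. Call a set $U$ {\em heavy} if $\pi(U)>\pi(V)/2$. If $G$ has no heavy component, return $\emptyset$. Otherwise we maintain disjoint, connected, pairwise adjacent sets $C_1,\dots,C_j$ and a heavy component $F$ of $G-\bigcup_iC_i$, such that $x(N(F)\cap C_i)\le r$ for all $i$. Necessarily $j\le h-1$. We start with $j=0$.

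In each round, first discard the sets $C_i$ with no neighbor in $F$. For the remaining ones let $A_i=N(C_i)\cap F$. We find a set $Z\subseteq F$ with $x(Z)\le r$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $Z$ is nonempty, connected, and meets every $A_i$;
\item[(ii)] no component of $G[F]-Z$ meets every $A_i$.
\end{enumerate}
If $j=0$, any single vertex gives (i). Otherwise take $j$ copies of $G[F]$. For $i<j$ and $v\in A_i$, join the $i$-th and $(i+1)$-st copies of $v$. The sources are all vertices of the first copy, and the targets are the vertices of $A_j$ in the last copy. Let $\ell(z)$ be the least total $x$-cost of the vertices on a path from a source to $z$, including both ends. If some target has $\ell(z)\le r$, project its path to $F$ to obtain (i).

If not, let $Z_\theta=\{z:\ell(z)-x(z)\le\theta<\ell(z)\}$ for $\theta\in[0,r)$. On any path from a source to a target, the first vertex with $\ell(z)>\theta$ lies in $Z_\theta$. Hence the projection of $Z_\theta$ to $F$ satisfies (ii). Each $z$ belongs to $Z_\theta$ for a set of $\theta$ of measure at most $x(z)$. So the average of $x(Z_\theta)$ is at most $j\|x\|_2^2/r\le r$. There are polynomially many distinct sets $Z_\theta$, and we take the cheapest.

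If $G[F]-Z$ has no heavy component, return $N(F)\cup Z$. Its cost is at most $hr$, and no set disjoint from $F$ is heavy. Otherwise let $U$ be the heavy component of $G[F]-Z$.

In case (i), put $C_{j+1}=Z$ and replace $F$ by $U$. In case (ii), choose $i$ with $U\cap A_i=\emptyset$. Let $C_i'$ be the component of $G[(C_i\cup F)\setminus U]$ containing $C_i$, and let $F'$ be the component of $G[F\setminus C_i']$ containing $U$. Suppose $u\in C_i'$ is adjacent to $v\in F'$. Then $v\in U$, since otherwise $v$ would belong to $C_i'$. As $U$ misses $A_i$, we get $u\in F\setminus U$, and so $u\in Z$. Thus $N(F')\cap C_i'\subseteq Z$, and we may replace $C_i,F$ by $C_i',F'$. Note that $F'$ misses the nonempty set $A_i$.

In both cases the invariant is preserved and $F$ shrinks. So there are at most $n$ rounds.
\end{proof}

\paragraph{Constructing the decomposition:} Put
\[
\sigma=h^{3/2},\qquad K=\lceil2700\,\sigma/\delta\rceil,\qquad b_{\max}=\lceil\log(2/\delta)\rceil\le2/\delta,
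\]
and define a decreasing function $g$ and a non-decreasing function $\psi$ on $(0,\infty)$ by
\[
g(y)=\begin{cases}y^{-2}&y\le1,\\ y^{-3/4}&y>1,\end{cases}
\qquad\qquad
\psi(z)=\begin{cases}z&z\le1,\\ \lceil\log z\rceil&z>1.\end{cases}
\]
Fix an order of $V$ by non-increasing weight. The {\em rank} of $v$ in a set $P\ni v$ is its position among the vertices of $P$ in this order. Let $w_t(P)$ be the weight of the vertex of rank $t$.

We follow the usual top-down construction of a tree decomposition~\cite{RS95}. We process connected sets $P$, called {\em pieces}, starting with the components of $G$. When $P$ is processed, $b$ is already defined on $N(P)$ and is undefined on $P$.
\begin{enumerate}
\item Let $\tau_P$ be the least number $2^i$, $i\in\mathbb Z$, such that $w_t(P)\le\tau_P\,g(t/K^2)$ for all $t\le|P|$. By minimality we can choose a rank $t_P$ with
\begin{equation}\label{eq:critical}
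w_{t_P}(P)>\tfrac12\,\tau_P\,g(t_P/K^2).
\end{equation}
\item Define costs $x_P(v)=\psi(w(v)/\tau_P)$ for $v\in P$, and $x_P(v)=b(v)$ for $v\in N(P)$.
\item Apply Lemma~\ref{lem:sep} twice to $G[P\cup N(P)]$ with these costs. In the first call, $\pi$ equals $b$ on $N(P)$ and $0$ on $P$. In the second, $\pi$ is the indicator of the vertices of rank at most $t_P$ in $P$. Let $S_P$ be the union of the two separators.
\item For $v\in S_P\cap P$, set $b(v)=0$ if $w(v)\le\tau_P$, and $b(v)=\min\{x_P(v),b_{\max}\}$ otherwise.
\item The bag of $P$ is $N(P)\cup(S_P\cap P)$. The children of $P$ are the components of $G[P\setminus S_P]$.
\end{enumerate}
Join the initial pieces to a root with an empty bag.

Since $P$ is connected, the second separator meets $P$. So there are at most $n$ pieces, and each vertex $v$ lies in $S_P\cap P$ for exactly one piece $P=P_v$. The comparisons in Step 1 become rational after taking fourth powers, so the construction takes polynomial time.

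The result is a tree decomposition. For a child $P'$ of $P$, the set $N(P')$ is contained in the bag of $P$. Hence the bags containing $v$ form a subtree with top $P_v$. For an edge $uv$, the pieces $P_u$ and $P_v$ are nested, because distinct children of a node are non-adjacent. If $P_v\subseteq P_u$, then either $P_u=P_v$ or $u\in N(P_v)$. In both cases the bag of $P_v$ contains $u$ and $v$.

The next two claims give the two bounds of Theorem~\ref{thm:bits}.

\begin{claim}\label{clm:width}
Every piece $P$ satisfies $b(N(P))\le24\sigma K$ and $x_P(S_P)\le12\sigma K$. Every bag $X$ satisfies $b(X)\le36\sigma K=O(h^3/\delta)$.
\end{claim}
\begin{proof}
The initial pieces have $N(P)=\emptyset$. Suppose the first inequality holds for $P$. Since $\psi\circ g$ is non-increasing, Step 1 gives
\[
\sum_{v\in P}x_P(v)^2\le\sum_{t\ge1}\psi\bigl(g(t/K^2)\bigr)^2
\le K^2\left(\int_0^1\Bigl(1+3\ln\frac1y\Bigr)^2dy+\int_1^\infty y^{-3/2}\,dy\right)=27K^2 .
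\]
Also $\sum_{v\in N(P)}b(v)^2\le24\sigma K\,b_{\max}\le48\sigma K/\delta\le9K^2$. So $\|x_P\|_2\le6K$, and Lemma~\ref{lem:sep} gives $x_P(S_P)\le12\sigma K$. Since $b\le x_P$ on $S_P$, the bound on the bag of $P$ follows.

A child $P'$ lies in one component $U$ of $G[P\cup N(P)]-S_P$, and $N(P')\subseteq S_P\cup(U\cap N(P))$. By the choice of the first separator,
\[
b(N(P'))\le x_P(S_P)+\tfrac12b(N(P))\le24\sigma K .\qedhere
\]
\end{proof}

\begin{claim}
$\sum_vw(v)2^{-b(v)}\le\delta\,w(V)$.
\end{claim}
\begin{proof}
Every $v\in S_P\cap P$ satisfies
\[
w(v)2^{-b(v)}\le\tau_P\,x_P(v)+\tfrac\delta2\,w(v).
\]
Indeed, if $w(v)\le\tau_P$, the left side equals $\tau_Px_P(v)$. If $b(v)=b_{\max}$, it is at most $\delta w(v)/2$. In the remaining case $b(v)=\lceil\log(w(v)/\tau_P)\rceil\ge1$, so it is at most $\tau_P\le\tau_Px_P(v)$. Summing and using Claim~\ref{clm:width}, we get
\begin{equation}\label{eq:loss}
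\sum_vw(v)2^{-b(v)}\le12\sigma K\sum_P\tau_P+\tfrac\delta2\,w(V).
\end{equation}

We charge $\tau_P$ to the set $R_P$ of vertices whose rank in $P$ lies in $(3t_P/4,\,t_P]$. This set has at least $t_P/4$ vertices, each of weight at least $w_{t_P}(P)$. Write $y_P=t_P/K^2$ and $f(y)=1/(y\,g(y))=\min\{y,y^{-1/4}\}$. By~\eqref{eq:critical},
\begin{equation}\label{eq:charge}
\tau_P\le\frac8{K^2}\,f(y_P)\,w(R_P).
\end{equation}

Fix a vertex $v$. The pieces containing $v$ form a chain. Suppose $v\in R_P\cap R_{P'}$, where $P'$ is a proper descendant of $P$. By the choice of the second separator for $P$, at most $t_P/2$ of the first $t_P$ vertices of $P$ lie in $P'$. They include $v$ and all vertices preceding it in $P'$. So the rank of $v$ in $P'$ is at most $t_P/2$. That rank also exceeds $3t_{P'}/4$, and therefore $y_{P'}<\frac23y_P$.

Thus the values $y_P$ with $v\in R_P$ decrease geometrically along the chain. Summing separately over those that are at most $1$ and those above $1$ gives
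\[
\sum_{P:\,v\in R_P}f(y_P)\le\frac1{1-2/3}+\frac1{1-(2/3)^{1/4}}<14 .
\]
With~\eqref{eq:charge} this yields $\sum_P\tau_P\le112\,w(V)/K^2$. The first term on the right of~\eqref{eq:loss} is therefore at most $1344\,\sigma\,w(V)/K\le\delta\,w(V)/2$.
\end{proof}

This proves Theorem~\ref{thm:bits}, and with it Theorem~\ref{thm:main}.

\section{Trees}\label{sec:trees}

Chalermsook et al.~\cite{CKLN12} solve \GVP\ exactly on graphs of degree at most two, and leave trees open.

\begin{theorem}\label{thm:trees}
\GVP\ is solvable in polynomial time on simple forests. It is {\sf NP}-hard on multigraphs whose underlying graph is a path.
\end{theorem}
\begin{proof}
Let $G$ be a simple forest, and let $E^*$ be the set of buyers in an optimal pricing. Maximize $\sum_{uv\in E^*}(p(u)+p(v))$ subject to $p\ge0$ and $p(u)+p(v)\le B_{uv}$ for $uv\in E^*$. The maximum is attained at an extreme point $p$, which is again an optimal pricing.

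Consider a component, possibly a single vertex, of the graph formed by the tight edges of $E^*$. It contains a vertex of price $0$. Otherwise we could add a small number of either sign on one side of its bipartition and subtract it on the other, contradicting extremality. Hence each $p(v)$ is the alternating sum of the budgets along the unique path from $v$ to some vertex, where the empty sum is $0$. This gives at most $n$ nonnegative candidates for each $v$, and Lemma~\ref{lem:dp} applies with $M\le n^2$.

For hardness we encode binary choices by groups with two best prices, as Briest and Krysta~\cite{BK06} do for highway pricing. We reduce from {\sf Subset Sum} with numbers $c_1,\dots,c_r$ in an interval $[W,2W]$ and target $T>0$. This case is {\sf NP}-hard: given positive integers $a_1,\dots,a_j$ and a target $T_0\le\sum_ia_i$, choose $W>\sum_ia_i$, and use the numbers $W+a_i$, a further $j$ copies of $W$, and the target $jW+T_0$.

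Let $t=2r$ and take a path $v_0,u_1,v_1,\dots,u_r,v_r,y$. On $v_{i-1}u_i$ put one consumer of budget $tc_i$. On $u_iv_i$ put one consumer of budget $tc_i$ and $t$ consumers of budget $(t+1)c_i$. The latter group earns its maximum exactly at the total prices $tc_i$ and $(t+1)c_i$. On $v_ry$ put one consumer of budget $T$. Extend the path at each end by three single edges with budgets $1,2,1$.

We ask whether all groups can earn their maximum at once, that is, whether $\opt$ equals the sum of their maxima. If they do, every single edge is tight. The two extensions force $p(v_0)=p(y)=0$, so $p(v_r)=T$. Also $p(v_i)-p(v_{i-1})\in\{0,c_i\}$ for all $i$. Hence some subset sums to $T$. Conversely, given such a subset, let the $p(v_i)$ be its partial sums and put $p(u_i)=tc_i-p(v_{i-1})$. These prices are nonnegative, since $tc_i\ge2rW\ge\sum_jc_j$. Put $p(y)=0$, and price the three new vertices of each extension at $1,1,0$, going outward. Then every group earns its maximum.
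\end{proof}

So, unless ${\sf P}={\sf NP}$, the {\sf FPTAS} of Theorem~\ref{thm:tw} cannot be replaced by an exact polynomial-time algorithm for multigraphs, even when $k=1$.

\section{Open Problems}

Our treewidth lower bound uses parallel edges. For simple graphs of treewidth $k$, can the factor $\log(2k)$ be removed from the base in Theorem~\ref{thm:tw}? We have not optimized the dependence on $h$ or the polynomial factor in Theorem~\ref{thm:main}. It would be interesting to know whether $2^{O(1/\epsilon)}n$ arithmetic operations suffice on simple planar graphs.

\end{document}
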